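\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Transversality Properties: Averaged Slope Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

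\begin{abstract}
We strengthen the slope sufficient conditions of Cuong and Kruger for nonlinear semitransversality, subtransversality and transversality of collections of closed sets. The slope is replaced by an averaged slope, in which the descent step is random and is charged for its mean and its $p$-th central moment instead of its length. The resulting theorem holds in a Banach space if and only if the space has martingale type $p$; its deterministic case holds in all Banach spaces and is the known theorem. The gain is in the local conditions. In Asplund spaces, the known local condition for nonlinear transversality turns out to be satisfied only by linearly transversal collections. The averaged one detects every smooth concave rate on suitable sets in $\R^3$. For $C^2$ manifolds in Hilbert spaces it is necessary and sufficient for H\"older transversality of order $q\ge1/2$, and this range cannot be enlarged. As a consequence, we characterize square-root metric regularity of $C^2$ mappings in terms of their first two derivatives.
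\end{abstract}

\section{Introduction}\label{S1}

Transversality properties describe how the intersection of several sets responds to small translations of the sets or of the reference point. They serve as qualification conditions in variational analysis and determine convergence rates of projection methods; see \cite{Iof17,KT15}. Nonlinear versions of the properties are needed when the sets are tangent.

Throughout the paper, $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ are closed subsets of a Banach space $X$, and $\bx\in\cap_{i=1}^n\Omega_i$. We write $\C$ for the family of increasing homeomorphisms of $\R_+$, and $B_\rho(x)$ for an open ball. For $a=(x_1,\ldots,x_n)\in X^n$, we set $\|a\|:=\max_i\|x_i\|$. The following definition is taken from \cite{CK}.

\begin{definition}\label{D1}
Let $\varphi\in\C$. At the point $\bx$, the collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item $\varphi$-semitransversal with $\delta>0$ if $\cap_i(\Omega_i-x_i)$ meets $B_\rho(\bx)$ whenever $\varphi(\max_i\|x_i\|)<\rho<\delta$;
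\item $\varphi$-subtransversal with $\delta_1,\delta_2>0$ if $\cap_i\Omega_i$ meets $B_\rho(x)$ whenever $x\in B_{\delta_2}(\bx)$ and $\varphi(\max_id(x,\Omega_i))<\rho<\delta_1$;
\item $\varphi$-transversal with $\delta_1,\delta_2>0$ if $\cap_i(\Omega_i-\omega_i-x_i)$ meets $B_\rho(0)$ whenever $\omega_i\in\Omega_i\cap B_{\delta_2}(\bx)$ and $\varphi(\max_i\|x_i\|)<\rho<\delta_1$.
\end{enumerate}
\end{definition}

If $\varphi(t)=Ct^q$ for some $C>0$, the property is said to be \emph{of order $q$}, and \emph{linear} when $q=1$. Property (iii) implies the other two \cite[Proposition~2.2]{CK}.

The main results of Cuong and Kruger \cite[Theorems~4.1--4.3]{CK} derive the three properties from lower bounds on a nonlocal slope. Such bounds are close to restatements of the properties, since a point of the intersection is an admissible competitor in the slope. The conditions meant for verification are their local versions. Dual counterparts are given in \cite{CKd}, necessary conditions in \cite{CKn}, and slope characterizations of the linear properties in \cite{ABR}. Local conditions of the same kind for H\"older regularity of mappings appear in \cite{Cuo}, where their necessity is studied for convex graphs.

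Our starting point is that, in Asplund spaces, the local condition for $\varphi$-transversality in \cite{CK} forces linear transversality, whatever $\varphi$ is (Proposition~\ref{P1}). It therefore never applies to tangent sets. At a tangency, a step of length $t$ improves the residual only by $o(t)$. However, if the steps $+t$ and $-t$ along a smooth curve are taken with equal probabilities, then the mean displacement and the variance are both $O(t^2)$. We show that it is enough to pay for these two quantities. The results are as follows.
\begin{enumerate}
\item All three theorems of \cite{CK} hold with an averaged slope, with the same $\varphi$, the same $\delta$'s and the same test points (Theorem~\ref{T1}). The original theorems are the limiting case in which randomness is infinitely expensive.
\item The assumption on the space needed for this extension is necessary (Theorem~\ref{T2}).
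\item The local averaged condition detects the optimal rate, up to a constant factor, in a family of examples realizing every smooth concave nonlinear rate (Example~\ref{E1}). It is strictly weaker than the ordinary one for each of the three properties (Example~\ref{E2}).
\item For $C^2$ manifolds in a Hilbert space and $q\in[1/2,1]$, the local condition is equivalent to transversality of order $q$. For $q=1/2$ it amounts to an explicit curvature condition (Theorem~\ref{T3}). For $q<1/2$ it is not necessary in general.
\end{enumerate}

Several earlier ideas are related to ours. H\"older regularity of mappings has been characterized through high-order variations by Frankowska and Quincampoix \cite{Fra,FQ}. These variations involve limits that are uniform with respect to the base point, whereas our slope is computed at each point separately. Second-order conditions for error bounds were obtained by Wu and Ye \cite{WY} and by Huang and Ng \cite{HN}. A regularity theory based on the Borwein--Preiss principle \cite{BP} was proposed in \cite[Section~4]{KPS}, with a different slope that depends on an auxiliary sequence. Descent moduli defined by averaging are studied, for other purposes, in \cite{DMS}. Our variational principle combines the iteration of \cite{BP} with a penalty function built by Pisier's martingale method \cite{Pis}.

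All random vectors below take finitely many values. All martingales $M=(M_0,\ldots,M_m)$ are finite and start at $0$. For $p\in\,]1,2]$, set $V(M):=\sum_{k=1}^m\E\|M_k-M_{k-1}\|^p$. A Banach space has \emph{martingale type $p$} with constant $K$ if
\begin{equation}\label{type}
\E\|M_m\|\le K\,V(M)^{1/p}
\end{equation}
for all martingales in it. This is one of the equivalent forms of the usual definition, and the only one we use. By Pisier's theorem \cite{Pis}, it characterizes the spaces with an equivalent norm whose modulus of smoothness is of power type $p$, and every superreflexive space has this property for some $p$. Hilbert spaces satisfy \eqref{type} with $p=2$ and $K=1$.

Section~\ref{S2} introduces averaged slopes and explains the limitation of the ordinary ones. Section~\ref{S3} contains the main theorem and its converse concerning the space. Section~\ref{S4} treats the local condition in Hilbert spaces, and Section~\ref{S5} applies the results to mappings.

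\section{Definitions and Basic Relations}\label{S2}

Fix $p\in\,]1,2]$ and $\kappa\in\,]0,+\infty]$. We use the conventions $(+\infty)\cdot0=0$ and $\sup\emptyset=0$.

\begin{definition}\label{D2}
Let $Z$ be a Banach space, $f:Z\to[0,+\infty]$ and $0<f(z)<+\infty$. For a random vector $u$ with values in $\operatorname{dom}f$ and not identically equal to $z$, set
\[
\Delta(z,u):=\|\E u-z\|+\kappa f(z)^{1-p}\,\E\|u-\E u\|^p.
\]
The \emph{nonlocal} and \emph{local averaged slopes} of $f$ at $z$ are
\[
|\nabla f|_\kappa^\diamond(z):=\sup_u\frac{[f(z)-\E f(u)]_+}{\Delta(z,u)},\qquad
|\nabla f|_\kappa(z):=\limsup_{\max\|u-z\|\to0}\frac{[f(z)-\E f(u)]_+}{\Delta(z,u)}.
\]
\end{definition}

If $\kappa=+\infty$, only constant vectors $u$ contribute, and we obtain the ordinary nonlocal slope $|\nabla f|^\diamond$ and the ordinary slope $|\nabla f|$. For every $\kappa$,
\begin{equation}\label{order}
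|\nabla f|(z)\le|\nabla f|_\kappa(z)\le|\nabla f|_\kappa^\diamond(z).
\end{equation}

As in \cite{CK}, we apply these notions in $Z:=X^{n+1}$ with the norm
\[
\|(u_1,\ldots,u_n,x)\|_\gamma:=\max\{\|x\|,\gamma\max\nolimits_i\|u_i\|\},\qquad\gamma>0.
\]
If $X$ has martingale type $p$ with constant $K_X$, then summing over the coordinates shows that $Z$ has it with $K=(n+1)K_X$. If $X$ is Hilbert and $p=2$, summing the second moments gives $K^2=n+1$.

Residuals will be measured in an equivalent norm $|\cdot|$ on $X^n$ satisfying $|\cdot|\le\|\cdot\|$. The choice in \cite{CK} is $|\cdot|=\|\cdot\|$. Set
\[
\Omega:=\Omega_1\times\cdots\times\Omega_n,\qquad\hO:=\Omega\times X,\qquad
A(u_1,\ldots,u_n,x):=(u_1-x,\ldots,u_n-x).
\]
Given $\varphi\in\C$ and $a=(x_1,\ldots,x_n)\in X^n$, define
\[
f_a(z):=\varphi(|Az-a|)\ \text{ if }z\in\hO,\qquad f_a(z):=+\infty\ \text{ otherwise}.
\]
This function is lower semicontinuous, and $f_a(\omega,x)=0$ implies $x\in\cap_i(\Omega_i-x_i)$. Its slopes at $z=(\omega,x)$ depend only on $\omega$ and the residual $Az-a$. The local conditions for transversality are tested at all $a\in X^n$ and $z=(\omega,x)\in\hO$ with
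\begin{equation}\label{near}
\omega_i\in B_\delta(\bx)\quad(i=1,\ldots,n),\qquad 0<|Az-a|<\delta.
\end{equation}

\begin{proposition}\label{P1}
Let $X$ be Asplund, $\varphi\in\C$, and $\alpha,\delta>0$. If $|\nabla f_a|(z)\ge\alpha$ whenever \eqref{near} holds, then the collection is linearly transversal at $\bx$.
\end{proposition}

\begin{proof}
We use the following known criterion \cite{KT15}, \cite[Theorem~3.2]{BK}. Closed subsets of an Asplund space are linearly transversal at $\bx$ if and only if there is a $c>0$ such that $\|\sum_ix_i^*\|\ge c\sum_i\|x_i^*\|$ for all Fr\'echet normals $x_i^*$ to $\Omega_i$ at points $\omega_i$ near $\bx$.

The monotone function $\varphi$ has a finite derivative at some $t\in\,]0,\delta[$. Fix $L>\varphi'(t)$. Let $x_i^*$ be Fr\'echet normals at $\omega_i\in\Omega_i\cap B_\delta(\bx)$, scaled so that $x^*=(x_i^*)$ has norm $1$ in the dual of $|\cdot|$. Then $\sum_i\|x_i^*\|\le1$. Given $\eta>0$, the Bishop--Phelps theorem provides $y^*$ and $y$ with
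\[
|y^*|_*=1,\qquad|y^*-x^*|_*<\eta,\qquad|y|=t,\qquad\ip{y^*}{y}=-t.
\]
Set $z:=(\omega,\bx)$ and $a:=Az-y$. As $u\to z$ in $\hO$,
\[
t-|Au-a|\le\ip{y^*}{A(u-z)}\le\Big(\Big\|\sum_ix_i^*\Big\|+\eta(1+\gamma^{-1})+o(1)\Big)\|u-z\|_\gamma.
\]
Hence $\alpha\le L(\|\sum_ix_i^*\|+\eta(1+\gamma^{-1}))$. Letting $\eta\downarrow0$, we obtain the criterion with $c=\alpha/L$.
\end{proof}

\begin{remark}
The hypotheses of the local transversality criteria \cite[Corollaries~4.9 and 4.10]{CK}, in their local-slope form, imply that of Proposition~\ref{P1}. Indeed, their test points include $(\omega,\bx)$ for every $\omega$ near $(\bx,\ldots,\bx)$ and every small nonzero residual.
\end{remark}

\section{Averaged Slope Sufficient Conditions}\label{S3}

We call a pair $(\kappa,\beta)$ \emph{admissible} for a Banach space $Z$ in each of the following cases:
\begin{enumerate}
\item $\kappa=+\infty$ and $\beta=0$;
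\item $Z$ has martingale type $p$ with constant $K$, $\kappa<+\infty$, and
\[
\beta=\Big(1-\frac1p\Big)\Big(\frac{K^p}{p\kappa}\Big)^{1/(p-1)}<1.
\]
\end{enumerate}
In the second case, $\beta\to0$ as $\kappa\to+\infty$, and $\beta=K^2/(4\kappa)$ if $p=2$.

\subsection{A Variational Principle}

\begin{lemma}\label{L1}
Let $(\kappa,\beta)$ be admissible for $Z$, let $f:Z\to[0,+\infty]$ be lower semicontinuous, and let $0<f(z_0)<\lambda$. Then there is a $\hat z$ such that $\|\hat z-z_0\|<\lambda$, $f(\hat z)\le f(z_0)$, and
\[
\text{either}\quad f(\hat z)=0\quad\text{or}\quad(1-\beta)|\nabla f|^\diamond_\kappa(\hat z)<1.
\]
\end{lemma}

\begin{proof}
For $\kappa=+\infty$ this is the Ekeland variational principle. Let $\kappa<+\infty$, and set $\kappa_0:=\kappa f(z_0)^{1-p}$ and $\eps:=\beta f(z_0)$.

\emph{The penalty function.} Taking the supremum over all martingales, define
\[
U(z):=\sup_M\{\E\|z+M_m\|-\kappa_0V(M)\}.
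\]
The zero martingale gives $U(z)\ge\|z\|$, and \eqref{type} gives $U(0)\le\sup_{s\ge0}(Ks-\kappa_0s^p)=\eps$. The function $U$ is convex, even and $1$-Lipschitz. Thus $W:=U-U(0)$ satisfies
\begin{equation}\label{W1}
\max\{0,\|z\|-\eps\}\le W(z)\le\|z\|.
\end{equation}
Let $\xi$ be a random vector with mean zero. Consider the martingale whose first step is $\xi$ and which continues, for each value of $\xi$, by a martingale almost attaining $U(z+\xi)$. It shows that $\E U(z+\xi)\le U(z)+\kappa_0\E\|\xi\|^p$. Set
\[
W_j(z):=2^{-j}W(2^jz),\qquad c(z,u):=\|\E u-z\|+\kappa_0\E\|u-\E u\|^p.
\]
The last inequality, the Lipschitz property and $p\le2$ give, for all $z,z'\in Z$, random $u$ and $j\ge0$,
\begin{equation}\label{W2}
\E W_j(u-z')-W_j(z-z')\le2^jc(z,u).
\end{equation}

\emph{The minimizer.} Since $(1-\beta)f(z_0)+\eps=f(z_0)<\lambda$, we can choose positive numbers $b_0,b_1,\ldots$ with
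\[
f(z_0)/b_0+\eps<\lambda,\qquad\sigma:=\sum_{j\ge0}2^jb_j<(1-\beta)^{-1}.
\]
Set $F_0:=f+b_0W(\cdot-z_0)$, $m_0:=f(z_0)$ and $S_0:=\{F_0\le m_0\}$. Inductively, choose $z_j\in S_{j-1}$ such that $m_j:=F_{j-1}(z_j)\le\inf F_{j-1}+2^{-j}b_j$, and set
\[
F_j:=F_{j-1}+b_jW_j(\cdot-z_j),\qquad S_j:=\{F_j\le m_j\}.
\]
The set $S_j$ is closed and contains $z_j$. It lies in $S_{j-1}$, because $F_j\ge F_{j-1}$ and $m_j\le m_{j-1}$. If $j\ge1$ and $z\in S_j$, then $W_j(z-z_j)\le2^{-j}$, and \eqref{W1} yields $\|z-z_j\|\le2^{-j}(1+\eps)$. Hence the sets $S_j$ have exactly one common point $\hat z$.

Let $F:=f+\sum_jb_jW_j(\cdot-z_j)$; the series converges everywhere by \eqref{W1}. We have $F(\hat z)\le\lim m_j$, while $F\ge F_{j-1}\ge m_j-2^{-j}b_j$ for all $j\ge1$. Thus $\hat z$ minimizes $F$.

The inclusion $\hat z\in S_0$ gives $f(\hat z)\le f(z_0)$ and $\|\hat z-z_0\|\le f(z_0)/b_0+\eps<\lambda$. From $F(\hat z)\le\E F(u)$ and \eqref{W2} we obtain
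\[
f(\hat z)-\E f(u)\le\sigma c(\hat z,u).
\]
If $f(\hat z)>0$, then $\kappa_0\le\kappa f(\hat z)^{1-p}$. Hence $c(\hat z,u)\le\Delta(\hat z,u)$ and $|\nabla f|_\kappa^\diamond(\hat z)\le\sigma$.
\end{proof}

\subsection{Semitransversality, Subtransversality and Transversality}

Fix $\varphi\in\C$, $\gamma>0$ and a pair $(\kappa,\beta)$ admissible for $(X^{n+1},\|\cdot\|_\gamma)$. For $a\in X^n$, $z'\in\hO$ and $\lambda>0$, we say that \emph{condition $S(a,z',\lambda)$} holds if
\begin{equation}\label{main}
(1-\beta)|\nabla f_a|^\diamond_\kappa(z)\ge1
\quad\text{whenever}\quad\|z-z'\|_\gamma<\lambda\ \text{ and }\ 0<f_a(z)\le f_a(z').
\end{equation}

\begin{theorem}\label{T1}
At the point $\bx$, the collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item $\varphi$-semitransversal with $\delta$ if, for each $a$ with $0<\varphi(\|a\|)<\delta$, condition $S(a,(\bx,\ldots,\bx),\lambda)$ holds with some $\lambda>\varphi(\|a\|)$;
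\item $\varphi$-subtransversal with $\delta_1$ and $\delta_2$ if, for each $x'\in B_{\delta_2}(\bx)$ with $0<\varphi(\max_id(x',\Omega_i))<\delta_1$, there is a $\lambda>\varphi(\max_id(x',\Omega_i))$ such that $S(0,z',\lambda)$ holds for all $z'=(\omega',x')\in\hO$ with $\varphi(\|Az'\|)<\lambda$;
\item $\varphi$-transversal with $\delta_1$ and $\delta_2$ if, for each $z'=(\omega',\bx)\in\hO$ with $\omega_i'\in B_{\delta_2}(\bx)$ and each $a$ with $0<\varphi(\|Az'-a\|)<\delta_1$, condition $S(a,z',\lambda)$ holds with some $\lambda>\varphi(\|Az'-a\|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, if $S(a,z',\lambda)$ holds for $a=(x_1,\ldots,x_n)$ and $z'=(\omega',x')$, then
\begin{equation}\label{step}
\varphi(\|Az'-a\|)<\min\{\rho,\lambda\}\quad\Longrightarrow\quad\bigcap_{i=1}^n(\Omega_i-x_i)\cap B_\rho(x')\ne\emptyset.
\end{equation}
Indeed, $f_a(z')<\min\{\rho,\lambda\}$ because $|\cdot|\le\|\cdot\|$. If $f_a(z')=0$, then $x'$ is in the intersection. Otherwise, apply Lemma~\ref{L1} to $f_a$ and $z'$ with the radius $\min\{\rho,\lambda\}$. By \eqref{main}, the resulting point $\hat z=(\hat\omega,\hat x)$ satisfies $f_a(\hat z)=0$. Since $\|\hat x-x'\|<\rho$, this proves \eqref{step}.

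(i) Let $\varphi(\|a\|)<\rho<\delta$. The case $a=0$ is trivial. Otherwise apply \eqref{step} with $z'=(\bx,\ldots,\bx)$, for which $Az'=0$.

(ii) Let $x'\in B_{\delta_2}(\bx)$ and $\varphi(\max_id(x',\Omega_i))<\rho<\delta_1$. We may assume $x'\notin\cap_i\Omega_i$, so the maximum is positive. Take $\lambda$ from the hypothesis, choose $\omega_i'\in\Omega_i$ with $\varphi(\max_i\|\omega_i'-x'\|)<\min\{\rho,\lambda\}$, and apply \eqref{step} with $a=0$.

(iii) Let $\omega_i'\in\Omega_i\cap B_{\delta_2}(\bx)$ and $0<\varphi(\max_i\|x_i'\|)<\rho<\delta_1$. Set $x_i:=\omega_i'+x_i'-\bx$ and $z':=(\omega',\bx)$. Then $\|Az'-a\|=\max_i\|x_i'\|$. Translating the conclusion of \eqref{step} by $-\bx$, we find that $\cap_i(\Omega_i-\omega_i'-x_i')$ meets $B_\rho(0)$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item With $\kappa=+\infty$ and $|\cdot|=\|\cdot\|$, Theorem~\ref{T1} gives \cite[Theorems~4.1--4.3]{CK}. Each finite admissible $\kappa$ provides a further condition with the same conclusion.
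\item By \eqref{order}, one can replace the nonlocal slope in \eqref{main} by the local one. We call the resulting hypotheses the \emph{local versions} of (i)--(iii).
\end{enumerate}
\end{remark}

\begin{corollary}\label{C1}
Suppose that, for some $\delta>0$,
\begin{equation}\tag{L}\label{L}
(1-\beta)|\nabla f_a|_\kappa(z)\ge1\quad\text{for all $a\in X^n$ and $z\in\hO$ satisfying \eqref{near}}.
\end{equation}
Then the collection is $\varphi$-transversal at $\bx$ with any $\delta_1,\delta_2>0$ such that $\varphi^{-1}(\delta_1)\le\delta$ and $\delta_1/\gamma+\delta_2\le\delta$.
\end{corollary}

\begin{proof}
Take $\lambda=\delta_1$ in Theorem~\ref{T1}(iii). Every test point in \eqref{main} then satisfies \eqref{near}.
\end{proof}

In the same way, \eqref{L} implies the local versions of (i) and (ii) with sufficiently small $\delta$'s.

\subsection{Necessity of the Assumption on the Space}

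The next theorem shows that, outside the class of spaces of martingale type $p$, no finite $\kappa$ and no threshold make Theorem~\ref{T1} true. Here $n=2$, $\gamma=1$ and $|\cdot|=\|\cdot\|$.

\begin{theorem}\label{T2}
Suppose $X$ does not have martingale type $p$. Let $0<\kappa<+\infty$ and $\mu\ge1$. There exist $\varphi\in\C$ and closed sets $\Omega_1,\Omega_2\ni0$ such that $|\nabla f_0|^\diamond_\kappa(z)\ge\mu$ whenever $0<f_0(z)<+\infty$, while $\{\Omega_1,\Omega_2\}$ is not $C\varphi$-subtransversal at $0$ for any $C>0$.
\end{theorem}

\begin{proof}
Choose $e\in X$ and $x^*\in X^*$ with $\|e\|=\|x^*\|=\ip{x^*}{e}=1$. The hyperplane $X_0:=\ker x^*$ does not have martingale type $p$ either. Fix a unit vector $v_0\in X_0$.

\emph{Step 1. For each $\eta>0$, there is a martingale $M$ in $X_0$ with $V(M)<\eta$ and $\|M_m\|\ge1$ surely.}
There is a martingale $N$ in $X_0$ whose final value satisfies $\pi:=\PP(\|N_l\|\ge2)>2V(N)/\eta$. Otherwise, scaling would give $\PP(\|N_l\|\ge t)\le2^{p+1}\eta^{-1}t^{-p}V(N)$ for all $N$ and $t>0$, and integration would give \eqref{type}.

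Run independent copies of $N$ in succession, stopping when a copy ends outside $B_1(0)$ or after $k$ copies. Each copy that is started ends outside $B_1(0)$ with conditional probability at least $\pi$. So the expected number of copies is at most $1/\pi$, and they contribute less than $\eta/2$ to $V$. If the final point is still in $B_1(0)$, add the step $\pm2v_0$ with equal probabilities. This contributes at most $2^p(1-\pi)^k$, which is less than $\eta/2$ for large $k$.

\emph{Step 2. The trees.}
Represent such a martingale by a finite rooted tree, in which a node $\nu$ has position $v(\nu)$. Write $\nu'$ for a random child of $\nu$, so that $\E v(\nu')=v(\nu)$. Set $c(\nu):=\E\|v(\nu')-v(\nu)\|^p$. Define $T:=0$ at the leaves and $T(\nu):=c(\nu)+\E T(\nu')$ elsewhere; then $T$ equals $V(M)$ at the root. We may assume $c(\nu)>0$ at all inner nodes: if $c(\nu)=0$, replace $\nu$ by a child with the least value of $T$.

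Set $\tau(\nu):=(2p\kappa\mu T(\nu))^{1/p}$. By the concavity of $s\mapsto s^{1/p}$, at each inner node
\begin{equation}\label{gain}
\tau(\nu)-\E\tau(\nu')\ge2\mu\kappa\,\tau(\nu)^{1-p}c(\nu).
\end{equation}
Using Step 1, scaling and translation, we obtain for each $j\ge2$ a tree in $X_0$ and a number $R_j>0$ with the following properties. The root $o_j$ is at $v_j:=2^{-j}v_0$, and all nodes lie in $B_{2^{-j}/8}(v_j)$. All leaves are at distance at least $R_j$ from $v_j$. Finally, $0<\tau(o_j)\le R_j/j$, and $\tau\le2^{-j}$ at all nodes.

Choose $\eps_j>0$ so small that, at each of the finitely many inner nodes of the $j$-th tree,
\begin{equation}\label{epsj}
10\eps_j+\kappa\,\tau(\nu)^{1-p}\,\E\big(\|v(\nu')-v(\nu)\|+2\eps_j\big)^p\le2\kappa\,\tau(\nu)^{1-p}c(\nu).
\end{equation}
Take $\theta\in\C$ with Lipschitz constant at most $1/(8\mu)$ and $\theta(2^{-j})\le\eps_j$ for all $j$; linear interpolation of sufficiently small values at the points $2^{-j}$ gives such a function. Set $\varphi:=\theta^{-1}$ and $t(\nu):=\theta(\tau(\nu))$. Regard the origin as one more leaf, and define
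\[
\Omega_1:=\{v(\nu)+2t(\nu)e:\nu\text{ is a node}\},\qquad\Omega_2:=X_0.
\]
The set $\Omega_1$ is closed, since its only accumulation point is $0$.

\emph{Step 3. The slope.}
Set $z(\nu):=(v(\nu)+2t(\nu)e,\,v(\nu),\,v(\nu)+t(\nu)e)\in\hO$, so that $f_0(z(\nu))=\tau(\nu)$. Let $z=(\omega_1,\omega_2,x)\in\hO$ with $r:=\|Az\|>0$ and $\omega_1=v(\nu)+2te$, where $t=t(\nu)$. Applying $x^*$ to $\omega_1-\omega_2$ gives $t\le r$. Consequently, $\|z-z(\nu)\|\le2r+2t\le4r$.

If $r\ge2t$, the constant step $u=z(\nu)$ gains $\varphi(r)-\varphi(t)\ge8\mu(r-t)\ge4\mu r$, and the slope is at least $\mu$.

If $r<2t$, then $\nu$ is an inner node of some tree, say the $j$-th. Take $u:=z(\nu')$. Since $0\le t(\cdot)\le\eps_j$ on this tree,
\[
\|\E u-z\|\le2\eps_j+4r\le10\eps_j,\qquad\|u-\E u\|\le\|v(\nu')-v(\nu)\|+2\eps_j.
\]
Also $f_0(z)\ge\tau(\nu)$. Hence \eqref{gain} and \eqref{epsj} give $f_0(z)-\E f_0(u)\ge\mu\Delta(z,u)$.

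\emph{Step 4. Failure of subtransversality.}
The set $\Omega_1\cap\Omega_2$ consists of the positions of all leaves, and each of them is at distance at least $R_j$ from $v_j$. The points $x_j:=v_j+t(o_j)e$ tend to $0$ and satisfy
\[
\varphi(\max\nolimits_id(x_j,\Omega_i))\le\tau(o_j)\to0,\qquad
d(x_j,\Omega_1\cap\Omega_2)\ge R_j-t(o_j)\ge(j-1)\tau(o_j).
\]
This excludes $C\varphi$-subtransversality for every $C$.
\end{proof}

\section{Local Conditions in Hilbert Spaces}\label{S4}

In this section $X$ is a Hilbert space. We equip $X^n$ with the inner product $\ip{y}{y'}:=n^{-1}\sum_i\ip{y_i}{y_i'}$ and let $|\cdot|$ be the corresponding norm, so that $|\cdot|\le\|\cdot\|\le\sqrt n\,|\cdot|$. We take
\[
\gamma=1,\qquad p=2,\qquad\kappa=(n+1)/2,\qquad\beta=1/2.
\]
The inequality in \eqref{L} becomes $|\nabla f_a|_\kappa(z)\ge2$.

\subsection{Estimates and Examples}

\begin{lemma}\label{L2}
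Let $\varphi\in\C$ be concave and differentiable on $]0,+\infty[$. Let $z\in\hO$, $y:=Az-a\ne0$, $r:=|y|$, $e:=y/r$, and $0\ne h\in Z$.
\begin{enumerate}
\item If $\hO$ contains a curve $z+th+o(t)$, $t\downarrow0$, then $|\nabla f_a|_\kappa(z)\ge-\varphi'(r)\ip{e}{Ah}/\|h\|$.
\item If $\hO$ contains a two-sided curve $z+th+t^2w/2+o(t^2)$, $t\to0$, then
\[
|\nabla f_a|_\kappa(z)\ge-\varphi'(r)\,\frac{\ip{e}{Aw}+|Ah|^2/r}{\|w\|+(n+1)\|h\|^2/\varphi(r)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use constant steps along the curve. For (ii), let $u$ be the point of the curve with parameter $\pm t$, the two signs being equally likely. Then
\begin{align*}
\Delta(z,u)&=t^2\big(\|w\|/2+\kappa\|h\|^2/\varphi(r)\big)+o(t^2),\\
\E|Au-a|^2&=r^2+t^2\big(\ip{y}{Aw}+|Ah|^2\big)+o(t^2).
\end{align*}
By Jensen's inequality,
\[
\E f_a(u)\le\varphi\big((\E|Au-a|^2)^{1/2}\big)=\varphi(r)+\tfrac12t^2\varphi'(r)\big(\ip{e}{Aw}+|Ah|^2/r\big)+o(t^2).
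\]
Let $t\to0$.
\end{proof}

In contrast to Proposition~\ref{P1}, condition \eqref{L} detects every H\"older order in $]0,1[$, and also slower rates such as logarithmic ones.

\begin{example}\label{E1}
Let $\psi\in\C$ be concave and differentiable on $]0,+\infty[$, with $\psi'(t)\to+\infty$ as $t\downarrow0$. Set $R(t):=\psi^{-1}(\max\{t,0\})$. In $X=\R\times\R^2$, let
\[
\Omega_1:=\{(t,\zeta):\|\zeta\|\ge R(t)\},\qquad\Omega_2:=\R\times\{0\},\qquad\bx:=0.
\]
Then \eqref{L} holds with $\varphi(t):=128\psi(t/4)\le128\psi(t)$. On the other hand, if the pair is $\chi$-transversal at $0$ for some $\chi\in\C$, then $\chi\ge\psi$ near $0$.
\end{example}

\begin{proof}
For $t>0$, the point $(t,0)\in\Omega_2$ is within $R(t)$ of $\Omega_1$ and at distance $t$ from $\Omega_1\cap\Omega_2$. So even $\chi$-subtransversality requires $\chi(R(t))\ge t$ for small $t$. This proves the second claim.

Choose $\delta>0$ such that $\psi'(\delta/4)\ge1$ and $R'\le1$ on $]0,\delta[$. Let $z=(\omega_1,\omega_2,x)$ and $a$ satisfy \eqref{near}, and use the notation of Lemma~\ref{L2}, with $y=(y_1,y_2)$. Let $s\ge0$ be the supremum of $-\ip{e}{Ah}$ over the velocities $h$, $\|h\|\le1$, of one-sided curves in $\hO$ starting at $z$. By Lemma~\ref{L2}(i), the slope is at least $32\psi'(r/4)s$. We may therefore assume that
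\begin{equation}\label{small}
16s<1/\psi'(r/4)\le1.
\end{equation}

Let $e_0$ be the unit vector of the first axis. Moving only $x$ gives $\|y_1+y_2\|\le2rs$, and moving only $\omega_2$ gives $|\ip{y_2}{e_0}|\le2rs$. Hence
\[
\|y_1\|\ge r(1-2s),\qquad|\ip{y_1}{e_0}|\le4rs.
\]
Every velocity $h_1$ of $\omega_1$ in $\Omega_1$ satisfies $-\ip{y_1}{h_1}\le2rs\|h_1\|$. If all vectors orthogonal to $e_0$ were such velocities, we would get $\|y_1\|\le6rs$, contrary to \eqref{small}. Thus $\omega_1=te_0+\rho\nu$, where $t>0$, $\rho=R(t)$, and $\nu\perp e_0$ is a unit vector.

Let $\nu'$ be a unit vector orthogonal to $e_0$ and $\nu$. The velocities $\pm\nu'$ and $\nu$ give $|\ip{y_1}{\nu'}|\le2rs$ and $\ip{y_1}{\nu}\ge-2rs$. The first inequality implies $|\ip{y_1}{\nu}|\ge r(1-8s)>r/2$, and then the second implies $\ip{y_1}{\nu}>r/2$.

The velocity $-(e_0+R'(t)\nu)$ has norm at most $2$. It gives $R'(t)r/2\le8rs$, that is, $1/\psi'(\rho)\le16s$. By \eqref{small} and the concavity of $\psi$, we conclude that $\rho<r/4$.

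Now move $\omega_1$ along its circle of radius $\rho$. In Lemma~\ref{L2}(ii) this corresponds to $h=(\nu',0,0)$ and $w=(-\nu/\rho,0,0)$. We have
\[
\ip{e}{Aw}+\frac{|Ah|^2}{r}\le-\frac1{4\rho}+\frac1{2r}\le-\frac1{8\rho}.
\]
Since $\varphi(r)\ge32r\psi'(r/4)\ge128\rho$, the denominator in the lemma is at most $2/\rho$. The slope is therefore at least $\varphi'(r)/16\ge2$.
\end{proof}

\subsection{Smooth Manifolds}

Suppose that each $\Omega_i$ is a $C^2$ submanifold near $\bx$: locally, it is the graph of a $C^2$ mapping from a closed subspace to its orthogonal complement. Then $\Omega$ is a $C^2$ submanifold of $X^n$ near $\bar\omega:=(\bx,\ldots,\bx)$. Let $\Pi_\omega$ be the orthogonal projector onto its tangent space at $\omega$, and let $\II_\omega(h)$ be the value of its second fundamental form at $(h,h)$. Both are computed componentwise from the sets $\Omega_i$.

Taylor's formula in a graph chart, together with the continuity of the second derivative, gives two standard facts.
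\begin{itemize}
\item[(a)] There is a $B>0$ such that $|\II_\omega(h)|\le B|h|^2$ for all $\omega$ near $\bar\omega$ and all tangent $h$. Moreover, $\Omega$ contains a curve $\omega+th+t^2\II_\omega(h)/2+o(t^2)$.
\item[(b)] For each $\eta>0$, if $\omega$ and $\omega+d$ are points of $\Omega$ sufficiently close to $\bar\omega$, then $|d-\Pi_\omega d-\II_\omega(\Pi_\omega d)/2|\le\eta|d|^2$.
\end{itemize}
Let $P$ be the orthogonal projector onto $H:=\{e\in X^n:\sum_ie_i=0\}$. Thus $(Ph)_i=h_i-\bar h$, where $\bar h:=n^{-1}\sum_ih_i$.

\begin{theorem}\label{T3}
Let $\Omega_1,\ldots,\Omega_n$ be $C^2$ submanifolds near $\bx$, and let $q\in[1/2,1]$. The collection is transversal of order $q$ at $\bx$ if and only if \eqref{L} holds with $\varphi(t)=Ct^q$ for some $C,\delta>0$. For $q>1/2$, this is equivalent to linear transversality. For $q=1/2$, it is equivalent to the following condition.
\begin{itemize}
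\item[\rm(C)] There exist $c,\delta>0$ such that, for all $\omega\in\Omega\cap B_\delta(\bar\omega)$, all unit vectors $e\in H$ and all $s\in\,]0,\delta[$ with $|\Pi_\omega e|\le s$, there is a vector $h$ tangent to $\Omega$ at $\omega$ satisfying
\[
|h|\le1,\qquad\ip{e}{\II_\omega(h)}\le-c,\qquad c|Ph|\le s.
\]
\end{itemize}
\end{theorem}

Condition (C) concerns families of almost normal vectors with zero sum. It asks for tangent vectors, equal up to an error of the same size, along which the manifolds bend against this family.

\begin{proof}
Condition \eqref{L} is sufficient by Corollary~\ref{C1}. For the remaining implications we prepare two estimates.

Let $z=(\omega,x)$, $r$ and $e$ be as in Lemma~\ref{L2}, with $\omega$ near $\bar\omega$. Set $\sigma:=\max\{|e-Pe|,|\Pi_\omega e|\}$. Lemma~\ref{L2}(i), with the velocities $(0,\bar e)$ and $(-\Pi_\omega e,0)$, gives
\begin{equation}\label{first}
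|\nabla f_a|_\kappa(z)\ge\varphi'(r)\sigma/\sqrt n.
\end{equation}
If $\sigma\le1/2$, the unit vector $e':=Pe/|Pe|\in H$ satisfies
\begin{equation}\label{eprime}
|e-e'|\le2\sigma,\qquad|\Pi_\omega e'|\le3\sigma.
\end{equation}

Next, suppose that the collection is transversal of order $q$. Fix a sufficiently small $\alpha\in\,]0,1/2]$. Let $\omega\in\Omega$ be near $\bar\omega$, let $e\in H$ be a unit vector, and let $\rho\in\,]0,1]$ be small. Definition~\ref{D1}(iii), applied with the radius $\rho/2$ and $x_i=-\alpha\rho^{1/q}e_i$, gives a $u\in B_{\rho/2}(0)$ such that $\omega_i+x_i+u\in\Omega_i$ for all $i$. The vector $d:=(x_i+u)_i$ satisfies
\[
\omega+d\in\Omega,\qquad|d|\le\rho,\qquad Pd=-\alpha\rho^{1/q}e.
\]
Set $k:=\Pi_\omega d$. By (b) with $\eta=\alpha/4$, for all $\omega$ in a fixed neighbourhood of $\bar\omega$ and all $\rho$ below a fixed bound,
\begin{equation}\label{second}
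-\alpha\rho^{1/q}=\ip{e}{d}\ge-|\Pi_\omega e|\rho+\tfrac12\ip{e}{\II_\omega(k)}-\tfrac14\alpha\rho^2.
\end{equation}

\emph{The case $q>1/2$.} Fix $\rho$ so small that $(B+\alpha)\rho^2\le\alpha\rho^{1/q}/2$. Then \eqref{second} gives $|\Pi_\omega e|\ge\alpha\rho^{1/q-1}/2$ for all unit vectors $e\in H$. By \eqref{eprime}, the quantity $\sigma$ is bounded below by a positive constant. By \eqref{first}, condition \eqref{L} holds with large $C$ and small $\delta$, both for $\varphi(t)=Ct^q$ and for $\varphi(t)=Ct$. The latter yields linear transversality, which in turn implies transversality of order $q$.

\emph{Transversality of order $1/2$ implies} (C). Let $|\Pi_\omega e|\le s$ with $s>0$ small, and take $\rho:=4s/\alpha$. Then \eqref{second} gives $\ip{e}{\II_\omega(k)}\le-\alpha\rho^2$. By (a) and (b),
\[
|Pk|\le|Pd|+|d-k|\le(2\alpha+B)\rho^2.
\]
Thus $h:=k/\rho$ satisfies (C) with $c:=\min\{\alpha,\alpha/(8\alpha+4B)\}$.

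(C) \emph{implies} \eqref{L} \emph{with $\varphi(t)=C\sqrt t$.} Set $\eta:=c^{3/2}/6$. If $\sigma\ge\eta\sqrt r$, then \eqref{first} bounds the slope below by $C\eta/(2\sqrt n)$.

Let $\sigma<\eta\sqrt r$, with $r$ small. By \eqref{eprime}, condition (C) applies to $e'$ and $s:=3\eta\sqrt r$. The resulting vector $h$ satisfies
\[
\ip{e}{\II_\omega(h)}+\frac{|Ph|^2}{r}\le-c+2B\eta\sqrt r+\frac{9\eta^2}{c^2}\le-\frac c2.
\]
Move $\omega$ along the curve in (a), and $x$ along the line $x+t\bar h$. The velocity $(h,\bar h)$ has norm at most $\sqrt n$, and its image under $A$ is $Ph$. The acceleration is $(\II_\omega(h),0)$. Lemma~\ref{L2}(ii) gives
\[
|\nabla f_a|_\kappa(z)\ge\frac{cC^2}{4\big(CB\sqrt{nr}+n(n+1)\big)}.
\]
Choose $C$ such that $C\eta\ge4\sqrt n$ and $cC^2\ge8(1+n(n+1))$. Then choose $\delta$ in \eqref{near} so small that all the preceding estimates apply and $CB\sqrt{n\delta}\le1$. In both cases the slope is at least $2$.
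\end{proof}

\section{Transversality and Regularity}\label{S5}

A mapping $F:X\to Y$ is \emph{regular of order $q$} at $\bx$ if there is a $C>0$ such that
\[
d(x,F^{-1}(y))\le C\|y-F(x)\|^q
\]
for all $x$ near $\bx$ and $y$ near $F(\bx)$. For continuous $F$ and $q\in\,]0,1]$, this is equivalent to transversality of order $q$ of the pair
\begin{equation}\label{pair}
\Omega_1:=\operatorname{gph}F,\qquad\Omega_2:=X\times\{F(\bx)\}
\end{equation}
at $(\bx,F(\bx))$; see \cite[Theorems~5.2 and 5.3, Proposition~2.1]{CK}. Both properties are local and are preserved under equivalent renorming.

Second-order conditions for square-root estimates at abnormal points have been developed by Arutyunov and Karamzin \cite{AK11,AK21}. Theorem~\ref{T3} gives a condition that is both necessary and sufficient.

\begin{corollary}\label{C2}
Let $X$ and $Y$ be Hilbert spaces, and let $F:X\to Y$ be $C^2$ near $\bx$. Then $F$ is regular of order $1/2$ at $\bx$ if and only if there exist $c,\delta>0$ with the following property. For all $x\in B_\delta(\bx)$, all unit vectors $\zeta\in Y$ and all $s\in\,]0,\delta[$ with $\|F'(x)^*\zeta\|\le s$, there is a $k\in X$ such that
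\[
\|k\|\le1,\qquad\ip{\zeta}{F''(x)(k,k)}\le-c,\qquad c\|F'(x)k\|\le s.
\]
\end{corollary}

\begin{proof}
Restrict $F$ to a small closed ball around $\bx$, and apply Theorem~\ref{T3} to the pair \eqref{pair} in the Hilbert sum of $X$ and $Y$. Let $\omega_1=(x,F(x))$. A unit vector of $H$ has the form $e=(g,-g)$, where $g=(\xi,\zeta)$ and $\|g\|=1$. A tangent vector has the form $h=((k,F'(x)k),(k',0))$. The first component of $\II_\omega(h)$ is the normal part of $(0,F''(x)(k,k))$, and the second is zero. Consequently, with constants depending only on local bounds for $F'$ and $F''$,
\begin{gather*}
|\Pi_\omega e|\asymp\|\xi\|+\|F'(x)^*\zeta\|,\qquad|Ph|\asymp\|k-k'\|+\|F'(x)k\|,\\
2\ip{e}{\II_\omega(h)}=\ip{\zeta}{F''(x)(k,k)}+O(|\Pi_\omega e|)\quad\text{for }|h|\le1.
\end{gather*}
Taking $\xi=0$ in (C) gives the stated condition. Conversely, if $|\Pi_\omega e|$ is small, then $\|\zeta\|\ge1/2$. Applying the stated condition to $\zeta/\|\zeta\|$ and taking $k'=k$ gives (C). In both directions, $s$ and $k$ are rescaled by fixed factors, and $c$ and $\delta$ are decreased accordingly.
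\end{proof}

The pair \eqref{pair} also provides an example separating the averaged conditions from the ordinary ones for all three properties at once.

\begin{example}\label{E2}
Let $F(\xi):=\xi_1^2-\xi_2^2+\xi_3^5\sin(1/\xi_3)$ on $\R^3$, the last term being $0$ when $\xi_3=0$, and let $\bx=0$. For the pair \eqref{pair}, the local versions of all three parts of Theorem~\ref{T1} hold with $\varphi(t)=C\sqrt t$ for some $C$. The corresponding ordinary local conditions \cite[Corollaries~4.1, 4.5 and 4.9]{CK} fail for every $\varphi\in\C$ differentiable on $]0,+\infty[$.
\end{example}

\begin{proof}
The function $F$ is $C^2$. From any point, any change of its value of size at most $t$ can be achieved by moving $\xi_1$ or $\xi_2$ away from $0$ by at most $\sqrt t$. Thus $F$ is regular of order $1/2$, and \eqref{L} holds by Theorem~\ref{T3}.

Let $F'(\xi)=0$, $\omega_1=(\xi,F(\xi))$ and $\omega_2=(\xi,0)$. Suppose the residual is $y=(b,-b)$, where $b\ne0$ is parallel to the last axis. As $u\to z$ in $\hO$,
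\[
\|Au-a\|\ge|Au-a|\ge\ip{y/|y|}{Au-a}=\|b\|+o(\|u-z\|).
\]
So the ordinary slope vanishes, in either residual norm. Such points $z=z'$ are test points in (i) and (iii), with $\xi=0$. They are also test points in (ii): take $x'=(\omega_1+\omega_2)/2$ and $\xi=(0,0,\tau)$, where $\tau$ runs through the critical points of $\tau^5\sin(1/\tau)$ with nonzero values, which accumulate at $0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The range $q\ge1/2$ in Theorem~\ref{T3} cannot be enlarged. For $q<1/2$, the function $F(t):=t|t|^{1/q-1}$ is $C^2$ and has a $q$-H\"older inverse. So the pair \eqref{pair} is transversal of order $q$ at $0$. Take $z=0$ and the residual $(b,-b)$ with $b=(0,r)$. If $t$ is the first coordinate of $u_1$, then $|Au-a|\ge r-|t|^{1/q}/2$. Moreover, $\E|t|^{1/q}=o(\E t^2)=o(\Delta(z,u))$ as $\max\|u\|\to0$. Hence the local averaged slope is zero, and \eqref{L} fails for $\varphi(t)=Ct^q$.

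\item The condition in Corollary~\ref{C2} cannot be replaced by one involving only $F'(\bx)$ and $F''(\bx)$. On $\mathbb C\times\R$, the mappings $(z,w)\mapsto(z^2,w)$ and $(z,w)\mapsto(z^2+w^3\bar z,w)$ have the same first two derivatives at $0$. The first is regular of order $1/2$. At the points with $|z|=|w|^3/2\ne0$, the derivative of the second has a one-dimensional kernel, and there is a unit vector $\zeta$ orthogonal to its range. Applying the condition to $\pm\zeta$ and letting $s\downarrow0$ would make a quadratic form take both signs on a line. So the second mapping is not regular of order $1/2$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABR} Apostolov, S., Bivas, M., Ribarska, N.: Characterizations of some transversality-type properties. arXiv:2005.09709

\bibitem{AK11} Arutyunov, A.V., Karamzin, D.Yu.: Regular zeros of quadratic maps and their application. Sb. Math. \textbf{202}, 783--806 (2011)

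\bibitem{AK21} Arutyunov, A.V., Karamzin, D.Yu.: Square-root metric regularity and related stability theorems for smooth mappings. SIAM J. Optim. \textbf{31} (2021)

\bibitem{BP} Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. \textbf{303}, 517--527 (1987)

\bibitem{BK} Bui, H.T., Kruger, A.Y.: Extremality, stationarity and generalized separation of collections of sets. J. Optim. Theory Appl. \textbf{182}, 211--264 (2019). arXiv:1808.05740

\bibitem{Cuo} Cuong, N.D.: Lyusternik--Graves theorem for H\"older metric regularity. arXiv:2311.16731

\bibitem{CK} Cuong, N.D., Kruger, A.Y.: Transversality properties: primal sufficient conditions. arXiv:1902.06186

\bibitem{CKd} Cuong, N.D., Kruger, A.Y.: Dual sufficient characterizations of transversality properties. Positivity \textbf{24} (2020)

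\bibitem{CKn} Cuong, N.D., Kruger, A.Y.: Primal necessary characterizations of transversality properties. Positivity \textbf{25} (2021)

\bibitem{DMS} Daniilidis, A., Miclo, L., Salas, D.: Descent modulus and applications. J. Funct. Anal. \textbf{287} (2024)

\bibitem{Fra} Frankowska, H.: Some inverse mapping theorems. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{7}, 183--234 (1990)

\bibitem{FQ} Frankowska, H., Quincampoix, M.: H\"older metric regularity of set-valued maps. Math. Program. \textbf{132}, 333--354 (2012)

\bibitem{HN} Huang, L.R., Ng, K.F.: On first- and second-order conditions for error bounds. SIAM J. Optim. \textbf{14}, 1057--1073 (2004)

\bibitem{Iof17} Ioffe, A.D.: Variational Analysis of Regular Mappings. Theory and Applications. Springer (2017)

\bibitem{KPS} Kruger, A.Y., Plubtieng, S., Seangwattana, T.: Borwein--Preiss variational principle revisited. arXiv:1508.03460

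\bibitem{KT15} Kruger, A.Y., Thao, N.H.: Quantitative characterizations of regularity properties of collections of sets. J. Optim. Theory Appl. \textbf{164}, 41--67 (2015)

\bibitem{Pis} Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. \textbf{20}, 326--350 (1975)

\bibitem{WY} Wu, Z., Ye, J.J.: First-order and second-order conditions for error bounds. SIAM J. Optim. \textbf{14}, 621--645 (2003)
\end{thebibliography}
\end{document}
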